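# Subcubic-Time Algorithms for Complete Effect Identification in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a causal effect can be estimated from observational data, one has to know whether the causal graph identifies it. For back-door and front-door adjustment this can be decided in linear time, but both techniques miss identifiable effects. The complete ID algorithm misses none and takes time $O(n^4)$ for $n$ variables. It solves up to $n$ separate subproblems on the same graph, so even a linear-time routine for each of them would only give $O(n^3)$ on dense graphs. We break this cubic barrier. Our zero-error randomized algorithm decides identifiability, and returns an estimand or a certificate that none exists, in expected time $\tilde O(n^{(3+\omega)/2})\subseteq O(n^{2.69})$, where $\omega$ is the exponent of matrix multiplication. Within the same time bound, we decide the effects of *all* variables on a given outcome. In contrast, a truly subcubic algorithm for the effects of a given treatment on all variables would yield an exponential speed-up for circuit satisfiability.

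## 1 Introduction

Many scientific questions ask what would happen under an intervention that cannot be carried out. Graphical causal inference answers such questions from observational data and a graph that records which variables may influence each other and which may share hidden causes (Pearl 1995). The effect $P(\mathbf y\mid do(\mathbf x))$ of treatments $\mathbf X$ on outcomes $\mathbf Y$ is *identifiable* if the graph and the observed distribution determine it. This paper is about how quickly identifiability can be decided.

| | Directed edges | Bidirected edges | $P(y\mid do(x))$ |
|---|---|---|---|
| (i) | $X\to A\to Y$ | $X\leftrightarrow Y$ | identified by front-door adjustment |
| (ii) | $A\to B\to X\to Y$ | $A\leftrightarrow X,\ A\leftrightarrow Y$ | identifiable, but not by back-door or front-door adjustment |
| (iii) | $A\to B\to X\to Y$ | $A\leftrightarrow X,\ A\leftrightarrow Y,\ B\leftrightarrow Y$ | not identifiable |

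*Figure 1: Three causal graphs. A bidirected edge stands for a hidden common cause.*

For identification by a formula of a prescribed shape, optimal algorithms are available. Covariate adjustment sets can be found in time $O(n+m)$ in a graph with $n$ vertices and $m$ edges (van der Zander, Liśkiewicz, and Textor 2019). Wienöbst, van der Zander, and Liśkiewicz (2024) obtained the same bound for Pearl's front-door criterion. Freni, Henckel, and Weichwald (2026) extended it to a complete criterion for the front-door formula, and van der Zander, Mohammadi, and Liśkiewicz (2026) to minimal sets for that criterion. As graph (ii) in Fig. 1 shows, a negative answer from these algorithms leaves identifiability undecided.

The general problem is solved by the ID algorithm and its conditional version IDC (Tian and Pearl 2002; Shpitser and Pearl 2006a,b; Huang and Valtorta 2006). Their run time is one of the two reasons that Wienöbst et al. (2024) give for turning to special formulas. The ID algorithm splits an effect into up to $n$ factors. For each factor, it prunes the graph by up to $n$ graph searches. This gives $O(n^3)$ per factor (cf. Akbari, Etesami, and Kiyavash 2022) and $O(n^4)$ overall. We know of no better published bound.

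Faster pruning for a single factor cannot take this scheme below $n^3$, which is the cost of reading a dense graph once per factor. The factors have to share their work. This is difficult because each factor removes vertices in its own order, and each removal determines which vertex can be removed next.

We make three contributions.

- We give the first truly subcubic algorithm for complete identification. It runs in expected time $\tilde O(n^{(3+\omega)/2})$, never errs, and handles arbitrary sets of treatments, outcomes, and conditioning variables (Theorem 2 and Corollary 1).
- Within the same bound, we find *every* variable whose effect on a given outcome is identifiable (Theorem 3). All $n(n-1)$ pairwise effects can therefore be decided in time $O(n^{3.69})$, which is below the previous bound for a single effect.
- We prove that the mirrored task, with one treatment and all outcomes, needs time $n^{3-o(1)}$ unless circuit satisfiability can be solved exponentially faster than by exhaustive search (Theorem 4). We also show that a single effect is at least as hard as triangle detection, which explains our use of matrix multiplication.

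The main tool is an algorithm that maintains the components and sinks of $n$ independently shrinking subgraphs of one graph (Theorem 1). On a dense graph, it spends polynomially less time per subgraph than it would take to read that subgraph once.

## 2 Preliminaries

We consider acyclic directed mixed graphs (ADMGs) $G=(\mathbf V,\mathbf E)$ with $n\ge 3$ vertices. They have directed and bidirected edges and no directed cycle. A DAG with unobserved variables can be replaced by its latent projection, an ADMG with the same identifiable effects (Richardson et al. 2023). The projection can be computed in matrix multiplication time (Wienöbst, Weichwald, and Henckel 2025). Our upper bounds thus also hold for such DAGs, with $n$ counting all variables.

Let $\mathbf F\subseteq\mathbf V$, and let $G[\mathbf F]$ be the induced subgraph. We call $\mathbf F$ *connected* if any two of its vertices are joined by a path of bidirected edges in $G[\mathbf F]$. The maximal connected subsets of $\mathbf F$ are its *districts*. A *sink* of $\mathbf F$ is a vertex of $\mathbf F$ without a child in $\mathbf F$. Every vertex counts as its own ancestor.

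Logarithms are to base 2, and $\tilde O$ hides factors polylogarithmic in $n$. We let $\omega\in[2,3]$ be any constant such that $n\times n$ integer matrices with entries of polylogarithmic length can be multiplied in time $\tilde O(n^\omega)$. Our numerical bounds use $\omega=2.372$ (Alman et al. 2025). The recently announced bound of $9/4$ on the exponent (OpenAI 2026a) would lower $2.69$ to $2.63$.

A vertex $U\in\mathbf F$ is *fixable* in $\mathbf F$ if its district in $\mathbf F$ contains no proper descendant of $U$ in $G[\mathbf F]$. A *fixing sequence* for $\mathbf D$ removes the vertices of $\mathbf V\setminus\mathbf D$ one at a time, each being fixable in the current set. We use the completeness of the ID algorithm in the form given by Richardson et al. (2023).

**Fact 1.** *Let $\mathbf X,\mathbf Y$ be disjoint, and let $\mathbf Y^*$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. Then $P(\mathbf y\mid do(\mathbf x))$ is identifiable from a positive observed distribution $P$ if, and only if, every district $\mathbf D$ of $\mathbf Y^*$ has a fixing sequence. In this case,*

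$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf y^*\setminus\mathbf y}\ \prod_{\mathbf D}\phi_{\mathbf V\setminus\mathbf D}(P),\tag{1}$$

*where $\phi_{\mathbf V\setminus\mathbf D}$ follows the fixing sequence and, at each step, divides the current kernel by its conditional for the removed vertex given that vertex's Markov blanket.*

The fixing sequences specify the estimand (1), and this is the form in which we output it. The obstruction to a fixing sequence is the following set, known as the reachable closure (Shpitser, Evans, and Richardson 2018) or hedge hull (Akbari et al. 2022).

**Definition 1.** Let $\mathbf D$ be nonempty and connected. A set $\mathbf F\supseteq\mathbf D$ is *$\mathbf D$-rooted* if it is connected and all its sinks lie in $\mathbf D$. The *closure* $\mathrm{cl}(\mathbf D)$ is the union of all $\mathbf D$-rooted sets.

The closure is itself $\mathbf D$-rooted, and it consists of ancestors of $\mathbf D$. To compute it, fix a topological order, start with $\mathbf F=\mathbf V$, and apply two *pruning rules* for as long as possible:

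- **P(1).** Delete a sink of $\mathbf F$ that is not in $\mathbf D$.
- **P(2).** Among the vertices of $\mathbf F$ outside the district containing $\mathbf D$, delete the topologically last one.

The next lemma is a variant of known arguments.

**Lemma 1.** *Pruning deletes only fixable vertices and ends with $\mathbf F=\mathrm{cl}(\mathbf D)$. The set $\mathbf D$ has a fixing sequence if, and only if, $\mathrm{cl}(\mathbf D)=\mathbf D$.*

*Proof.* A sink has no proper descendant. A vertex deleted by P(2) is topologically last in its district. Both are therefore fixable.

As long as $\mathrm{cl}(\mathbf D)\subseteq\mathbf F$, every vertex of $\mathrm{cl}(\mathbf D)\setminus\mathbf D$ has a child in its own district and is not fixable. Hence no sequence of fixable vertices outside $\mathbf D$ removes a vertex of the closure. When neither rule applies, $\mathbf F$ is $\mathbf D$-rooted and so equals the closure. Both claims follow. ∎

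Identification thus consists of three steps:

1. Compute $\mathbf Y^*$ and its districts.
2. Prune for each district $\mathbf D$.
3. If $\mathrm{cl}(\mathbf D)=\mathbf D$ for every $\mathbf D$, output the deletion orders. Otherwise output a pair $\mathbf D\subsetneq\mathrm{cl}(\mathbf D)$ as a certificate of non-identifiability.

In graph (ii) of Fig. 1, we have $\mathbf Y^*=\{Y\}$. Rule P(2) deletes $B$, then P(1) deletes $A$, and then P(2) deletes $X$. In graph (iii), neither rule applies. Steps 1 and 3 take time $O(n^2)$, so our concern is step 2.

We will need one classical data structure.

**Fact 2** (Holm, de Lichtenberg, and Thorup 2001). *A spanning forest of an undirected graph can be maintained deterministically under edge insertions and deletions in polylogarithmic amortized time per update.*

The forest is stored in Euler-tour trees. Hence, in polylogarithmic time, we can also obtain an identifier of a vertex's component and the number of marked vertices in it. These vertices can be listed in polylogarithmic time each.

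## 3 A Subcubic-Time Algorithm for Identifying Causal Effects

We first isolate the information that pruning needs.

**Definition 2.** A *deletion process* owns a set $\mathbf F\subseteq\mathbf V$ and is initially told its sinks and districts. It then repeatedly deletes a vertex $U\in\mathbf F$ of its choice, until it halts. After each deletion, and before its next choice, it receives a *report*. The report lists the new sinks and the parts into which the district of $U$ has split, omitting one part of maximum size.

Our goal is to serve $n$ such processes on the same graph. We are free to interleave them and do so in phases. A phase starts with matrix products that compute a summary of size $\tilde O(n)$ for each process. Each process then continues on its own. It works with its summary and with the edges among a small set of *touched* vertices, and it waits for the next phase when this set is full. We will show that a process touches only $\tilde O(n)$ vertices over all phases.

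The summaries refer to a sequence of random subgraphs, drawn once and shared by all processes. Put
$$L=4\lceil\log n\rceil,\qquad d=8\lceil\log n\rceil .$$
Let $\mathbf E_L=\mathbf E$. Obtain $\mathbf E_{i-1}$ by keeping each edge of $\mathbf E_i$ independently with probability $1/2$. We call these sets *levels*. Let $M_i^{\to}$ and $M_i^{\leftrightarrow}$ be the adjacency matrices of the directed and the bidirected edges of $\mathbf E_i$. We write $M[\mathbf A,\mathbf B]$ for the submatrix with rows $\mathbf A$ and columns $\mathbf B$.

Random subgraphs were used for decremental connectivity in a single graph by Thorup (1999) and Aamand et al. (2023). The next lemma is in the spirit of the sampling lemma of Karger, Klein, and Tarjan (1995). It holds for all vertex sets at once, so the processes may make choices that depend on the sample.

**Lemma 2.** *With probability at least $1-1/n$, we have $\mathbf E_0=\emptyset$ and the following holds for both edge types, all $1\le i\le L$, and all $\mathbf A,\mathbf B\subseteq\mathbf V$:*

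$$M_{i-1}[\mathbf A,\mathbf B]=0\quad\Longrightarrow\quad M_i[\mathbf A,\mathbf B]\text{ has at most }d(|\mathbf A|+|\mathbf B|)\text{ ones.}\tag{2}$$

*Proof.* There are at most $n^2$ edges, so $\mathbf E_0\ne\emptyset$ has probability at most $n^22^{-L}\le n^{-2}$.

Fix a type and an index $i$, and condition on $\mathbf E_i$. Let $|\mathbf A|=a\ge1$ and $|\mathbf B|=b\ge1$. If $M_i[\mathbf A,\mathbf B]$ has more than $d(a+b)$ ones, they come from more than $d(a+b)/2$ distinct edges. All of these are dropped with probability at most $n^{-4(a+b)}$. Thus (2) fails for some pair with probability at most
$$\sum_{a,b\ge1}n^{a+b}\,n^{-4(a+b)}\le 4n^{-6}.$$
The total failure probability is at most $n^{-2}+8Ln^{-6}\le 1/n$. ∎

Call a pair $(\mathbf A,\mathbf B)$ *sparse* for a 0/1 matrix $M$ if $M[\mathbf A',\mathbf B']$ has at most $d(|\mathbf A'|+|\mathbf B'|)$ ones for all $\mathbf A'\subseteq\mathbf A$ and $\mathbf B'\subseteq\mathbf B$. The premise of (2) passes to subsets. Hence, under (2), every pair with $M_{i-1}[\mathbf A,\mathbf B]=0$ is sparse for $M_i$. Sparse submatrices can be listed in bulk, as we prove in Appendix A.

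**Lemma 3.** *There is a deterministic $\tilde O(n^\omega)$ algorithm that takes an $n\times n$ 0/1 matrix $M$ and at most $n$ pairs $(\mathbf A_q,\mathbf B_q)$, and either lists the ones of every $M[\mathbf A_q,\mathbf B_q]$ or fails. If it succeeds, each list has at most $8dn$ entries. It succeeds whenever all pairs are sparse for $M$.*

From now on, assume $\mathbf E_0=\emptyset$. The *$i$-clusters* of $\mathbf F$ are the components formed on $\mathbf F$ by the bidirected edges of $\mathbf E_i$. Thus the $0$-clusters are singletons and the $L$-clusters are the districts. An *$i$-neighbor* of $W$ is a vertex joined to $W$ by a bidirected edge of $\mathbf E_i$. The *rank* of $W\in\mathbf F$ is the least $i$ such that $\mathbf E_i$ contains a directed edge from $W$ into $\mathbf F$. Sinks have rank $\infty$. As $\mathbf F$ shrinks, clusters never merge and ranks never decrease.

**Definition 3.** The *snapshot* of $\mathbf F$ consists of the following data, for all $1\le i\le L$ and $W\in\mathbf F$:

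- **S(1).** The $i$-clusters.
- **S(2).** The *$i$-crossing edges*: the bidirected edges of $\mathbf E_i$ that join different $(i-1)$-clusters of $\mathbf F$.
- **S(3).** The number of $i$-neighbors of $W$ in its own $(i-1)$-cluster.
- **S(4).** The number of children of $W$ in $\mathbf F$ and, if $W$ has finite rank $j$, its *watch list* $\{C\in\mathbf F:(W\to C)\in\mathbf E_j\}$.

**Lemma 4.** *In time $\tilde O(n^\omega)$, one can compute the snapshots of $n$ given sets, each of size $\tilde O(n)$, or fail. No failure occurs if (2) holds.*

*Proof.* We treat $i=1,\dots,L$ in order, and perform each step for all sets together.

Number the $(i-1)$-clusters of $\mathbf F$ with $\lceil\log n\rceil$ bits. For each bit position, split $\mathbf F$ into $\mathbf A$ and $\mathbf B$ according to that bit of the cluster number. Then $M_{i-1}^{\leftrightarrow}[\mathbf A,\mathbf B]=0$, and we list $M_i^{\leftrightarrow}[\mathbf A,\mathbf B]$ by Lemma 3. An edge appears for some bit position exactly if it is $i$-crossing. This gives S(2), and merging clusters along these edges gives S(1).

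Multiplying $M_i^{\leftrightarrow}$ with the matrix of indicator vectors of the sets counts the $i$-neighbors of every vertex in every set. Subtracting the crossing edges gives S(3). In the same way, $M_L^{\to}$ gives the numbers of children.

Finally, let $\mathbf A$ consist of the vertices of rank at least $i$. These are the vertices without a watch list so far. Then $M_{i-1}^{\to}[\mathbf A,\mathbf F]=0$, and listing $M_i^{\to}[\mathbf A,\mathbf F]$ gives the watch lists of the vertices of rank $i$.

We have used $O(\log^2n)$ calls of Lemma 3, $O(\log n)$ further products, and $\tilde O(n)$ other work per set. ∎

We now describe how one process advances during a phase. Let $\mathbf F^0$ be its set at the start of the phase. We call the $(i-1)$-clusters of $\mathbf F^0$ the *$i$-blocks*. They stay fixed during the phase. The set $\mathbf T\subseteq\mathbf F^0$ of touched vertices starts empty, only grows, and contains every vertex deleted in the phase. For $W\in\mathbf T$, let $c_i(W)$ be the number of *untouched* $i$-neighbors of $W$ in its $i$-block.

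The main idea is that $c_i(W)$ can stand in for the edges that it counts. If the untouched vertices of a block are known to lie in one cluster, it does not matter which of them is adjacent to $W$.

**Definition 4.** Let $\mathbf F^0\setminus\mathbf T\subseteq\mathbf S\subseteq\mathbf F^0$. The undirected graph $H_i(\mathbf S)$ has the vertices $\mathbf S$ and one *hub* $h_{\mathbf K}$ for each $i$-block $\mathbf K$. Its edges are:

- **(A)** the $i$-crossing edges of $\mathbf F^0$ with both ends in $\mathbf S$;
- **(B)** the bidirected edges of $\mathbf E_i$ with both ends in $\mathbf S\cap\mathbf T$ and in the same $i$-block;
- **(C)** an edge from $h_{\mathbf K}$ to each $W\in\mathbf K\cap\mathbf S$ that is untouched or has $c_i(W)>0$.

Level $i$ is *intact* for $\mathbf S$ if, for every $i$-block $\mathbf K$, all vertices of $\mathbf K\setminus\mathbf T$ lie in the same $(i-1)$-cluster of $\mathbf S$.

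**Lemma 5.** *If level $i$ is intact for $\mathbf S$, then two vertices of $\mathbf S$ lie in the same component of $H_i(\mathbf S)$ if, and only if, they lie in the same $i$-cluster of $\mathbf S$.*

*Proof.* Edges of types (A) and (B) belong to $\mathbf E_i$. Every neighbor of $h_{\mathbf K}$ lies in $\mathbf K\setminus\mathbf T$ or has an $i$-neighbor there. Since the level is intact and $\mathbf E_{i-1}\subseteq\mathbf E_i$, all neighbors of $h_{\mathbf K}$ lie in one $i$-cluster. No two hubs are adjacent, so this proves the first direction.

Conversely, consider an edge $W\leftrightarrow W'$ of $\mathbf E_i$ inside $\mathbf S$. If it is of neither type (A) nor type (B), then both ends lie in one block $\mathbf K$ and one of them, say $W'$, is untouched. The vertex $W$ is then untouched or has $c_i(W)>0$. Both ends are therefore adjacent to $h_{\mathbf K}$. ∎

For example, suppose that $\mathbf E_{i-1}$ is the path $A\leftrightarrow B\leftrightarrow C\leftrightarrow D$, the lower levels are empty, and $\mathbf E_i$ also contains $A\leftrightarrow D$. Deleting $B$ splits the $(i-1)$-cluster into $\{A\}$ and $\{C,D\}$. We touch $B$ and the smaller part $\{A\}$, which keeps level $i$ intact. The snapshot says that $A$ had two $i$-neighbors in its block. Only one of them is touched, so $c_i(A)=1$. We conclude that $\{A,C,D\}$ is an $i$-cluster without having located the edge $A\leftrightarrow D$.

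We store one graph $H_i$ per level using Fact 2, with the non-hub vertices marked. Between deletions, $H_i=H_i(\mathbf F)$. Sinks are detected by two further kinds of counters. Each vertex with a watch list has a *watch counter*, the number of entries still in $\mathbf F$, and each vertex has pointers to the watch lists that contain it. Each touched vertex has a *child counter*, its number of children in $\mathbf F$.

Algorithm 1 allows $t=\lceil n^{(\omega-1)/2}\rceil$ touched vertices per process and phase.

**Algorithm 1:** Serving $n$ deletion processes.

```
 1  Draw the levels E_0, ..., E_L. Fail if E_0 is not empty.
 2  while some process has not halted do                    // one phase
 3      Compute the snapshots of all running processes (Lemma 4).
 4      foreach running process do
 5          Deliver its initial information or its pending report.
 6          Set T := ∅. Build H_1, ..., H_L and the watch counters.
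 7          Call delete(U) for each deletion that the process requests,
            until it halts or is suspended.

 8  function delete(U)
 9      touch(U). Remove U from F. Update the child and watch counters.
10      touch(W) for each W in F whose watch counter has just reached 0.
11      for i = 1, ..., L do
12          Remove U from H_i.
13          List the parts into which the i-cluster of U has split,
            omitting one of maximum size.
14          touch(W) for each listed vertex W.
15      Report the new sinks and the parts listed for i = L.

16  function touch(W)
17      if W is in T then return
18      if |T| = t then abort the current call delete(U) and suspend the
        process. U counts as deleted, and its report is pending.
19      Add W to T. Update the counters and H_1, ..., H_L.
```

Line 19 needs one scan of $\mathbf T$ per level. Consider each previously touched $i$-neighbor $W'$ of $W$ in the same $i$-block. We decrease $c_i(W')$ by one and, if $W'$ is still in $H_i$, insert the edge $WW'$. Subtracting the number of these vertices from S(3) gives $c_i(W)$. Hub edges of vertices with $c_i=0$ are removed. The child counter of $W$ is its value in S(4) minus the number of its children in $\mathbf F^0\setminus\mathbf F\subseteq\mathbf T$. Line 19 therefore takes amortized time $\tilde O(t)$.

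In line 13, we query the components of the former neighbors of $U$ in $H_i$. We list the non-hub vertices of these components, omitting one component with the most non-hub vertices. A pending report in line 5 is obtained in time $O(n)$ by comparing the new snapshot with the last reported state.

**Lemma 6.** *The sets listed in line 13 are as specified there, and all reports are correct.*

*Proof.* We show at the same time that all levels are intact for $\mathbf F$ whenever a call of `delete` begins. This is true at the start of a phase, where $\mathbf F=\mathbf F^0$. Also, a level that is intact for a set remains so when $\mathbf T$ grows.

Consider a call `delete(U)`, and write $\mathbf F'$ and $\mathbf F=\mathbf F'\setminus\{U\}$ for the old and the new set. All levels are intact for $\mathbf F'$ throughout the call. We claim that level $i$ is intact for $\mathbf F$ when iteration $i$ of line 11 starts. For $i=1$ this holds because the blocks are singletons.

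Assume it for $i$. Line 12 turns $H_i(\mathbf F')$ into $H_i(\mathbf F)$. By Lemma 5, these graphs represent the $i$-clusters of $\mathbf F'$ and $\mathbf F$. The component of $U$ falls apart into exactly those components that contain a former neighbor of $U$. Hence line 13 is correct.

Now let $i<L$, and let $\mathbf K$ be an $(i+1)$-block. Its untouched vertices lie in one $i$-cluster $\mathbf C$ of $\mathbf F'$. If $U\notin\mathbf C$, then $\mathbf C$ is also an $i$-cluster of $\mathbf F$. If $U\in\mathbf C$, then after line 14 all untouched vertices of $\mathbf C$ lie in the omitted part. In both cases level $i+1$ is intact for $\mathbf F$, which completes the induction.

The $L$-clusters are the districts, so the reported parts are correct. An untouched vertex that was not a sink of $\mathbf F^0$ still has a child on its watch list. Every new sink is therefore touched and is recognized by its child counter. After an aborted call, the report and all data structures are computed afresh from the next snapshot. ∎

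The number of touches is bounded by the smaller-half argument of Even and Shiloach (1981), applied on every level.

**Lemma 7.** *Over all phases together, a process makes $O(n\log^2n)$ calls of `touch` and lists $O(n\log^2n)$ vertices in line 13.*

*Proof.* Line 9 accounts for at most $n$ calls. When the watch counter of $W$ reaches zero, the rank of $W$ increases. Line 10 thus accounts for at most $nL$ calls. Whenever $W$ is listed on level $i$, its $i$-cluster has shrunk to at most half its size. The levels are the same in all phases, so this happens at most $\log n$ times for each $W$ and $i$. Lines 13 and 14 therefore handle at most $nL\log n$ vertices. ∎

It remains to balance matrix products against local work, as in the dominance algorithm of Matoušek (1991).

**Theorem 1.** *Algorithm 1 serves any $n$ deletion processes on an $n$-vertex ADMG in total time $\tilde O(n^{(3+\omega)/2})$, not counting the processes' own computations. It stops with a failure with probability at most $1/n$ and never gives an incorrect report.*

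*Proof.* Correctness is Lemma 6, and the failure probability follows from Lemmas 2 and 4.

A process that does not halt in a phase touches $t$ vertices in that phase. By Lemma 7, there are $\tilde O(n/t)$ phases. The snapshots cost $\tilde O(n^\omega)$ per phase.

Consider one process in one phase. Lines 5 and 6 take time $\tilde O(n)$, as do all updates of watch counters together. Line 19 is executed at most $t$ times, at a total cost of $\tilde O(t^2)$. There are at most $t+1$ deletions, and each updates and inspects the child counters by a scan of $\mathbf T$. The edge removals in line 12 and the queries in line 13 are charged to the $\tilde O(n+t^2)$ edges inserted during the phase. By Lemma 7, listing vertices and the remaining calls of `touch` cost $\tilde O(n)$ per process over the entire run.

The total time is
$$\tilde O\Big(\frac nt\big(n^\omega+n(n+t^2)\big)\Big)=\tilde O\Big(\frac{n^{1+\omega}}t+n^2t\Big)=\tilde O\big(n^{(3+\omega)/2}\big).\qquad∎$$

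**Theorem 2.** *Given an ADMG and disjoint sets $\mathbf X$ and $\mathbf Y$, a zero-error randomized algorithm decides in expected time $\tilde O(n^{(3+\omega)/2})$ whether $P(\mathbf y\mid do(\mathbf x))$ is identifiable. It returns the fixing sequences for the estimand (1), or a district $\mathbf D$ of $\mathbf Y^*$ together with its closure $\mathrm{cl}(\mathbf D)\ne\mathbf D$.*

*Proof.* We carry out the three steps from Section 2, with one deletion process for each of the at most $n$ districts $\mathbf D$. A process keeps a list of the sinks outside $\mathbf D$, the district $\mathbf R$ containing $\mathbf D$, and a heap of $\mathbf F\setminus\mathbf R$ in topological order. These suffice to apply P(1) and P(2).

Suppose that $\mathbf R$ splits. If a reported part contains $\mathbf D$, it becomes the new $\mathbf R$ and the remaining vertices move to the heap. Otherwise the reported parts move to the heap. Each vertex enters the heap at most once, and the reports have total size $O(n\log n)$ by the halving argument. Each process thus needs time $\tilde O(n)$.

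We serve the processes by Theorem 1 and start over after a failure. The expected number of attempts is at most $3/2$. The output is correct by Fact 1 and Lemma 1. ∎

Conditional effects need only one additional graph search, as shown in Appendix A.

**Corollary 1.** *For pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z$, identifiability of $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ can be decided with zero error in expected time $\tilde O(n^{(3+\omega)/2})$.*

The method also applies to a parametric question. Drton, Foygel, and Sullivant (2011) proved that the linear structural equation model of an ADMG has an injective parametrization exactly if no connected set of at least two vertices has a unique sink. Equivalently, $\mathrm{cl}(\{W\})=\{W\}$ for every vertex $W$. Running one pruning process per vertex gives the following.

**Corollary 2.** *Global identifiability of an acyclic linear structural equation model can be decided with zero error in expected time $\tilde O(n^{(3+\omega)/2})$.*

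## 4 Finding All Treatments with an Identifiable Effect

Often the outcome $\mathbf Y$ is given and many variables are candidates for an intervention. Applying Theorem 2 to each of them would cost another factor of $n$. We avoid this by showing that the different treatments lead to few distinct districts.

Let $\mathbf A$ be the set of ancestors of $\mathbf Y$. For $X\notin\mathbf Y$, let $\mathbf S_X$ consist of those $W\in\mathbf A$ for which every directed path from $W$ to $\mathbf Y$ contains $X$. For the treatment $X$, the set $\mathbf Y^*$ of Fact 1 is $\mathbf A\setminus\mathbf S_X$.

A family of sets is *laminar* if any two members are disjoint or nested. The following is a standard property of dominators.

**Lemma 8.** *The sets $\mathbf S_X$ form a laminar family.*

*Proof.* Let $W\in\mathbf S_X\cap\mathbf S_{X'}$ with $X\ne X'$. A directed path from $W$ to $\mathbf Y$ contains both vertices, say $X$ first. Its segment from $W$ to $X$ avoids $X'$ and can be continued by any directed path from $X$ to $\mathbf Y$. Every such continuation must therefore contain $X'$. It follows that $\mathbf S_X\subseteq\mathbf S_{X'}$. ∎

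**Lemma 9.** *Let $\Gamma$ be an undirected graph with at most $n$ vertices, and let $\mathcal S$ be a laminar family of vertex sets. At most $n+3n(1+\log n)$ distinct sets occur as components of the graphs $\Gamma-\mathbf S$ with $\mathbf S\in\mathcal S$.*

*Proof.* The graph $\Gamma$ itself has at most $n$ components. Call every other set that occurs *new*. Fix a spanning forest of $\Gamma$, and let $\deg$ denote degrees in this forest.

For $0\le j\le\log n$, consider the members of $\mathcal S$ with size in $[2^j,2^{j+1})$. The maximal members of this class are disjoint. Let $\mathbf S$ be one of them. The members of the class inside $\mathbf S$ form a chain, because two disjoint ones would not fit into $\mathbf S$.

Every new component of $\Gamma-\mathbf S$ is joined to $\mathbf S$ by a forest edge. So there are at most $\sum_{W\in\mathbf S}\deg(W)$ of them. Now put the vertices of $\mathbf S$ back one at a time, in such an order that the set of missing vertices passes through every member of the chain. Each insertion creates just one component that was not present before, namely that of the inserted vertex. The whole chain therefore contributes at most $\sum_{W\in\mathbf S}(1+\deg(W))$ new sets.

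Summing over the disjoint maximal members gives at most $3n$ new sets per class. There are at most $1+\log n$ classes. ∎

**Theorem 3.** *Given an ADMG and a set $\mathbf Y$, one can find all $X\notin\mathbf Y$ for which $P(\mathbf y\mid do(x))$ is identifiable, with zero error, in expected time $\tilde O(n^{(3+\omega)/2})$.*

*Proof.* For each $X$, run a deletion process that starts with $\mathbf V\setminus\{X\}$ and deletes sinks outside $\mathbf Y$ for as long as possible. It ends with $\mathbf A\setminus\mathbf S_X$, and its reports give the districts of this set. One application of Theorem 1, repeated on failure, serves all these processes.

The resulting districts have total size at most $n^2$, so we can remove duplicates by sorting in time $\tilde O(n^2)$. By Lemmas 8 and 9, applied to the bidirected edges of $G[\mathbf A]$, only $O(n\log n)$ districts remain. The closure of a district does not depend on the treatment that produced it. We compute all closures as in Theorem 2, in $O(\log n)$ batches of $n$ processes. Fact 1 and Lemma 1 then give the answer for every $X$. ∎

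Applying the theorem to each outcome in turn yields:

**Corollary 3.** *Identifiability of $P(y\mid do(x))$ can be decided for all pairs $(X,Y)$ in expected time $\tilde O(n^{(5+\omega)/2})\subseteq O(n^{3.69})$.*

## 5 Limits of Subcubic Identification

We now ask whether matrix multiplication is needed, and whether the roles of treatment and outcome in Theorem 3 can be exchanged. Both answers come from one construction.

Let $C$ be a monotone circuit with input gates, OR gates of arbitrary fan-in, and AND gates of fan-in two. It *accepts* a set of input gates if it outputs true when exactly these are true. Let $\Gamma$ be an undirected graph on a set $\mathbf Q$ of *query vertices*. Each $Q\in\mathbf Q$ carries a set $I(Q)$ of input gates, and we write $I(\mathbf D)=\bigcup_{Q\in\mathbf D}I(Q)$. Finally, let subsets $\mathbf Q_j\subseteq\mathbf Q$ be given.

We build an ADMG on $X$, $Z$, the query vertices, one outcome $Y_j$ per subset, and the *circuit vertices*. The latter are the gates of $C$ and one extra vertex $g'$ for each AND gate $g$. The edges are:

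- $Z\to X$, and $X\leftrightarrow g_{\mathrm{out}}$ for the output gate;
- $X\to Q$, $Z\leftrightarrow Q$, and $g\to Q$, for all $Q\in\mathbf Q$ and $g\in I(Q)$;
- $Q\leftrightarrow Q'$ for each edge of $\Gamma$, and $Q\to Y_j$ for each $Q\in\mathbf Q_j$;
- $g\leftrightarrow Z$ for each input gate and each OR gate $g$;
- $g\to f$ for each OR gate $g$ and each gate $f$ feeding into it;
- $g\to f_1$, $g'\to f_2$, and $g\leftrightarrow g'\leftrightarrow Z$, for each AND gate $g=f_1\wedge f_2$.

Directed edges among the circuit vertices point toward the inputs, so the graph is acyclic.

**Lemma 10.** *The effect $P(y_j\mid do(x))$ is not identifiable if, and only if, $C$ accepts $I(\mathbf D)$ for some component $\mathbf D$ of $\Gamma[\mathbf Q_j]$.*

*Proof.* The only child of $Z$ is $X$. Hence $\mathbf Y^*$ consists of $Y_j$, the set $\mathbf Q_j$, and some circuit vertices. Its districts are $\{Y_j\}$, sets of circuit vertices, and the components of $\Gamma[\mathbf Q_j]$.

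The set $\{Y_j\}$ is its own closure, since $Y_j$ has no bidirected edge. All ancestors of a district of circuit vertices are circuit vertices in $\mathbf Y^*$. The closure of such a district is thus a connected subset of $\mathbf Y^*$ and equals the district. By Fact 1 and Lemma 1, it remains to show that a component $\mathbf D$ of $\Gamma[\mathbf Q_j]$ has $\mathrm{cl}(\mathbf D)\ne\mathbf D$ exactly if $C$ accepts $I(\mathbf D)$.

Suppose that $C$ accepts $I(\mathbf D)$. Take $\mathbf D$, $X$, $Z$, all true gates, and $g'$ for every true AND gate $g$. Each of these vertices outside $\mathbf D$ has a child in the set. The set is connected through $Z$, with $X$ attached to the output gate. It is therefore $\mathbf D$-rooted.

Conversely, let $\mathbf F=\mathrm{cl}(\mathbf D)\ne\mathbf D$. Being connected, $\mathbf F$ contains no outcome. It then contains no query vertex outside $\mathbf D$, since that vertex would be a sink. The only other bidirected neighbor of $\mathbf D$ is $Z$, so $Z\in\mathbf F$. Hence its only child $X$ is in $\mathbf F$. So is $g_{\mathrm{out}}$, the only bidirected neighbor of $X$.

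We show by induction from the inputs that every gate $g\in\mathbf F$ is true. An input gate has a child in $\mathbf D$ and so belongs to $I(\mathbf D)$. An OR gate has a child in $\mathbf F$, which is true by induction. For $g=f_1\wedge f_2$, every bidirected path from $g$ to $\mathbf D$ passes through $g'$. Thus $g'\in\mathbf F$, and the unique children $f_1$ of $g$ and $f_2$ of $g'$ are in $\mathbf F$. Both are true by induction. In particular, the output gate is true. ∎

**Proposition 1.** *Let $c\ge2$. An $O(n^c)$ algorithm deciding identifiability for one treatment and one outcome yields an $O(n^c)$ algorithm for triangle detection.*

*Proof.* Take an undirected graph, without loss of generality with no isolated vertices, and write $N(u)$ for its neighborhoods. Use one input $g_u$ per vertex and the circuit
$$\bigvee_u\Big(g_u\wedge\bigvee_{v\in N(u)}g_v\Big),$$
which has $O(n)$ gates. Add query vertices $Q_w$ with $I(Q_w)=\{g_u:u\in N(w)\}$. Let $\Gamma$ have no edges, and put $\mathbf Q_1=\mathbf Q$. The circuit accepts $I(Q_w)$ exactly if $w$ lies on a triangle. Lemma 10 completes the proof. ∎

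Any truly subcubic algorithm for triangle detection can be converted into one for Boolean matrix multiplication (Vassilevska Williams and Williams 2018). The same is therefore true of any truly subcubic identification algorithm.

With many outcomes, nothing like Lemma 9 holds. We can produce $n^{2-o(1)}$ distinct districts from graphs whose edges split into large induced matchings (Ruzsa and Szemerédi 1978). We use the sphere construction that goes back to Behrend (1946); see also Alon, Moitra, and Sudakov (2012). Splitting the variables into blocks follows Williams (2005).

**Theorem 4.** *Suppose that, for some $0<\varepsilon<1$, an $O(n^{3-\varepsilon})$ algorithm takes an ADMG and a vertex $X$ and finds all $Y$ for which $P(y\mid do(x))$ is identifiable. Then satisfiability of Boolean circuits with $N$ inputs and $s\ge N$ gates of fan-in at most two can be decided in time $2^{(1-\varepsilon/3)N+O(\sqrt N)}s^3$.*

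*Proof.* Let $r=\lceil\sqrt{N/3}\,\rceil$ and $\ell=r^2=N/3+O(\sqrt N)$. After adding unused inputs, write the circuit as $\Psi(a,b,c)$ with three blocks of $\ell$ bits. Identify the $\ell$-bit strings with the points of $\Lambda=\{0,\dots,2^r-1\}^r$.

Form the disjunction of $\Psi(a,b,c)$ over all values of $c$, and push negations to the inputs. This gives a monotone circuit $C$ with $O(2^\ell s)$ gates, whose inputs are the literals of the first two blocks. Constants can be expressed by the disjunction or conjunction of two complementary literals. Create query vertices $A_a$ and $B_b$ for $a,b\in\Lambda$. Let $I(A_a)$ be the literals of the first block that are true under $a$, and define $I(B_b)$ likewise for the second block. Then $C$ accepts $I(\{A_a,B_b\})$ exactly if $(a,b)$ extends to a satisfying assignment.

For each integer $0\le\rho\le r4^r$, we build one ADMG. In $\Gamma$, join $A_a$ and $B_b$ if $\|a-b\|^2=\rho$, where the norm is Euclidean. For each $\sigma\in\Lambda+\Lambda$, let $\mathbf Q_\sigma$ consist of the endpoints of the edges with $a+b=\sigma$.

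These edges are exactly the components of $\Gamma[\mathbf Q_\sigma]$. Indeed, if $A_a$ and $B_b$ are any two vertices of $\mathbf Q_\sigma$, then $\|2a-\sigma\|^2=\|2b-\sigma\|^2=\rho$. The parallelogram law gives
$$\|a-b\|^2+\|a+b-\sigma\|^2=\rho .$$
So $A_a$ and $B_b$ are adjacent only if $a+b=\sigma$.

Every pair $(a,b)$ occurs as such a component, namely for $\rho=\|a-b\|^2$ and $\sigma=a+b$. By Lemma 10, $\Psi$ is satisfiable exactly if some effect $P(y_\sigma\mid do(x))$ is not identifiable in one of the graphs.

Since $|\Lambda+\Lambda|\le2^{\ell+r}$, each graph has $n=O(2^{\ell+r}s)$ vertices. It can be built in time $\tilde O(n^2)$. There are $2^{O(r)}$ graphs, so the total time is $2^{(3-\varepsilon)\ell+O(r)}s^3$, as claimed. ∎

To our knowledge, no such satisfiability algorithm is known. A deterministic one would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Williams 2013). The theorem concerns general circuits and does not assume the Exponential Time Hypothesis, whose refutation was recently announced (OpenAI 2026b).

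## 6 Conclusions

Complete identification of causal effects is possible in truly subcubic time. The factors of the ID algorithm can share almost all their accesses to the graph, although each prunes it in a different, adaptively chosen order. The same time suffices to screen all treatments for a given outcome, whereas screening all outcomes for a given treatment conditionally requires cubic time.

Our results are asymptotic and aimed at dense graphs, and we have not implemented the algorithms. The exact exponent for a single effect remains open. It lies between that of triangle detection and $(3+\omega)/2$. For all pairs of variables, there is a gap between the conditional lower bound $3$ and the upper bound $(5+\omega)/2$. Finally, randomness enters only in the choice of the levels. A sufficiently fast deterministic construction of levels satisfying Lemma 2 would derandomize all our algorithms.

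## Appendix A: Missing Proofs of Section 3

Becker et al. (2011) recovered sparse graphs from power sums of neighbor labels. We use the same idea and obtain the sums for all pairs at once by matrix multiplication.

*Proof of Lemma 3.* We work in rounds. Call a row or column of the current submatrix $M[\mathbf A_q,\mathbf B_q]$ *light* if it has at most $4d$ ones. In each round, we list the ones in all light rows and columns, and then remove these rows and columns. We fail if some row or column remains after $\lceil\log n\rceil+2$ rounds. A successful run lists every one, and it produces at most $4d\cdot2n$ entries per pair. Duplicates are removed by sorting.

Suppose that a pair is sparse and currently has $k$ rows and columns in total. It has at most $dk$ ones, each lying in one row and one column. Hence at most $2dk/(4d)=k/2$ rows and columns are not light. Sparsity is inherited by the remaining submatrix, so $k$ at least halves in each round. Initially $k\le2n$, so nothing remains at the end.

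To implement a round, identify $\mathbf V$ with $\{1,\dots,n\}$. For $0\le j\le4d$, define $R_j[b,q]=b^j$ if $b\in\mathbf B_q$, and $R_j[b,q]=0$ otherwise. Then
$$(MR_j)[a,q]=\sum_{b\in\mathbf B_q:\ M[a,b]=1}b^j .$$
All entries have $O(\log^2n)$ bits, so these products take time $\tilde O(n^\omega)$.

The value for $j=0$ is the number $p$ of ones in row $a$ of the $q$-th submatrix. If $p\le4d$, Newton's identities turn the first $p$ power sums into the monic integer polynomial of degree $p$ whose roots are the positions of these ones. Its degree and the lengths of its coefficients are polylogarithmic in $n$. Integer polynomials can be factored in deterministic polynomial time (Lenstra, Lenstra, and Lovász 1982), so the roots are found in polylogarithmic time. Decoding all light rows thus takes time $\tilde O(n^2)$. Columns are handled with the transpose of $M$. ∎

*Proof of Corollary 1.* We use the IDC algorithm, which is sound and complete (Shpitser and Pearl 2006b). It moves a vertex $Z$ from $\mathbf Z$ to $\mathbf X$ whenever $Z$ is d-separated from $\mathbf Y$ given $\mathbf X\cup(\mathbf Z\setminus\{Z\})$ in the graph without the edges into $\mathbf X$ and the directed edges out of $Z$. Once no vertex can be moved, the conditional effect is identifiable exactly if $P(\mathbf y,\mathbf z\mid do(\mathbf x))$ is identifiable for the resulting sets. It suffices to find these sets in time $O(n+m)$.

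We use the walk formulation of d-separation. A walk is open given a set if its inner colliders lie in the set and its inner non-colliders do not. In the test above, a vertex of $\mathbf X$ blocks every walk through it, so we may work in $G[\mathbf V\setminus\mathbf X]$. Let $\mathbf Z_1$ consist of those $Z\in\mathbf Z$ at which some walk from $\mathbf Y$ in this graph, open given $\mathbf Z$, ends with an arrowhead.

A vertex $Z$ cannot be moved exactly if $Z\in\mathbf Z_1$. To see this, take a walk witnessing either property and cut it at its first visit to $Z$. In both cases, the shortened walk ends with an arrowhead and has no inner occurrence of $Z$. It therefore witnesses the other property as well.

A vertex $Z\in\mathbf Z\setminus\mathbf Z_1$ lies on none of the walks defining $\mathbf Z_1$, since it would be a collider there and would itself belong to $\mathbf Z_1$. For walks avoiding $Z$, being open does not depend on whether $Z$ is conditioned on. Moving $Z$ to $\mathbf X$ thus leaves $\mathbf Z_1$ unchanged.

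Consequently, IDC moves exactly the vertices of $\mathbf Z\setminus\mathbf Z_1$. One Bayes-Ball search from $\mathbf Y$ (Shachter 1998) finds $\mathbf Z_1$ in time $O(n+m)$. We then apply Theorem 2 with treatments $\mathbf X\cup(\mathbf Z\setminus\mathbf Z_1)$ and outcomes $\mathbf Y\cup\mathbf Z_1$. ∎
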